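# Near-optimal Bounds on the Smallest Diameter of a Markov Decision Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The *diameter* of a Markov decision process (MDP) is the largest expected time needed to steer from one state to another. Jaksch, Ortner and Auer showed that it is at least $\log_A S-3$ for $S$ states and $A\ge2$ actions, and observed that random transitions can lower it. We ask how many states an MDP of diameter at most $k+\theta$ can have, where $k$ is an integer and $0<\theta<1$. Deterministic transitions allow at most $1+A+\dots+A^k$ states. We prove that for large $k$ random transitions gain at most a factor $1/(1-c\theta)+o(1)$ over this number, where $c=1-1/A$. For fixed $\theta$, this bound is asymptotically attained when $A$ and $k$ both tend to infinity.

For fixed $A$ and $k\to\infty$, the bound is missed by a constant factor for every $\theta$. In this regime we construct MDPs that gain the factor $\max\{e^{c\theta},Ae^{-(A-1)(1-\theta)}\}$, and we show that this is optimal to second order as $\theta\to0$ and as $\theta\to1$. For two actions and large $S$, the smallest diameter with at least $S$ states is thereby determined to within $0.086$. The exact gain for fixed $A$ and $\theta$ remains open.

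**Keywords:** Markov decision process, diameter, hitting time, Moore bound, degree–diameter problem

## 1. Introduction

Consider an MDP $M$ with $S$ states and $A\ge 2$ actions per state. Rewards play no role in this paper. For a stationary policy $\pi$, let $T(y|M,\pi,x)$ be the number of transitions until state $y$ is first visited from state $x$. Jaksch et al. (2010) introduced the following parameter in order to bound the regret of reinforcement learning.

**Definition 1** *The* diameter *of $M$ is*
$$D(M):=\max_{x\ne y}\min_\pi \mathbb E\,[T(y|M,\pi,x)].$$

Let $N(A,D)$ be the largest number of states of an MDP with $A$ actions and diameter at most $D$. Throughout, we write
$$D=k+\theta,\quad k\in\mathbb N,\quad 0\le\theta<1,\qquad c:=1-\tfrac1A,\qquad M_k:=1+A+\dots+A^k .$$

A deterministic MDP is a digraph. Its diameter is an integer, so the fraction $\theta$ is of no use to it, and it has at most $M_k$ states. This is the *Moore bound*. A stochastic MDP may instead arrive one step late with probability $\theta$. We study how many additional states this buys.

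The answer depends on the distribution of the delay. The best conceivable delay is a Bernoulli variable, and with many actions it can be approached. With a fixed number of actions it cannot, roughly because the process does not know where a trip begins or ends. Close to integer diameters, a Poisson number of delays or shortcuts is then optimal to second order.

### 1.1 Relation to Previous Work

Theorem 14 of Jaksch et al. (2010) implies that the optimal travel times from a given state to all others sum to at least $\sum_{j\ge0}(S-M_j)_+$. The authors deduce that $D\ge\log_AS-3$ and suggest that their theorem is tight. Their Remark 16 gives an MDP with four states, two actions and diameter $3/2$, which beats every deterministic one. We know of no later sharpening of these results.

For a single starting state, their sum is attained by a tree. The bound on the diameter obtained by averaging this sum is not tight, however. For fixed $A$ and $S\to\infty$, Corollary 3 below exceeds it by $1/(A-1)-o(1)$. Our results concern these diameter bounds and leave the regret bounds of that paper unchanged.

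For digraphs, our question is the directed degree–diameter problem, surveyed by Miller and Širáň (2013). The Moore bound is not attained for $A,k\ge2$ (see Bridges and Toueg, 1980), and Kaur and Kumar (2026) exclude $M_k-1$ vertices for $k\ge3$. For undirected graphs of fixed diameter and growing degree, Cames van Batenburg and Korsky (2026) attain the corresponding bound asymptotically. These works concern integer diameters, while our subject is what happens between the integers.

Our constructions build on iterated line digraphs (Fiol et al., 1984) and on optimal prefix codes with two adjacent word lengths (Huffman, 1952). One of them needs digraphs close to the Moore bound as a starting point. The classical Kautz digraphs lose a factor of about $1-A^{-2}$, which would hide the effects studied here, so Appendix A supplies suitable ones.

## 2. Results

The first bound holds without any restriction on the parameters.

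**Theorem 2** *Every MDP with $S\ge2$ states, $A\ge2$ actions and diameter at most $k+\theta$ satisfies*
$$(A-1)S+1\;\le\;\frac{A^{k+1}}{1-c\theta}.$$

For $\theta=0$ this says $S\le M_k$, so the Moore bound survives random transitions.

**Corollary 3** *If $M_k\le S\le M_{k+1}$, then the diameter is at least*
$$d(S,A):=k+\frac{A(S-M_k)}{(A-1)S+1}\;>\;\log_AS-\log_A\tfrac{A}{A-1}.$$

With many actions and long trips, Theorem 2 is asymptotically sharp.

**Theorem 4** *For fixed $0<\theta<1$ and $\min\{A,k\}\to\infty$,*
$$N(A,k+\theta)=(1+o(1))\,\frac{A^k}{1-\theta}.$$

The condition $k\to\infty$ cannot be dropped. For $k=1$, every other state must be reachable in one step with probability at least $1-\theta$, so that $S\le1+A\lfloor 1/(1-\theta)\rfloor$.

For fixed $A$, let $\alpha^-_A(\theta)$ and $\alpha^+_A(\theta)$ be the lower and upper limits of $N(A,k+\theta)/M_k$ as $k\to\infty$.

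**Theorem 5** *For every $A\ge2$ and $0<\theta<1$,*
$$\alpha^-_A(\theta)\;\ge\;\max\big\{e^{c\theta},\;Ae^{-(A-1)(1-\theta)}\big\}.$$

Thus random transitions gain a constant factor for every fixed fractional part $\theta>0$. The next result shows that they do not reach the bound of Theorem 2. It also shows that both exponentials in Theorem 5 have the correct linear and quadratic terms.

**Theorem 6** *Fix $A\ge2$.*

*(i) For every $0<\theta<1$ we have $\alpha^+_A(\theta)<1/(1-c\theta)$.*

*(ii) As $\theta\to0$, $\;\alpha_A^\pm(\theta)=e^{c\theta}+o(\theta^2)$.*

*(iii) As $\theta\to1$, $\;\alpha_A^\pm(\theta)=Ae^{-(A-1)(1-\theta)}+o((1-\theta)^2)$.*

Finally, let $D^*(S,A)\ge d(S,A)$ be the infimum of the diameters of MDPs with $A$ actions and at least $S$ states.

**Corollary 7** *If $A\to\infty$ and $\log_AS\to\infty$, then $D^*(S,A)-d(S,A)\to0$. For two actions,*
$$\limsup_{S\to\infty}\big(D^*(S,2)-d(S,2)\big)\le 4/e-2\ln2<0.086 .$$

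## 3. The General Bound (Proofs of Theorem 2 and Corollary 3)

We let the MDP run under random actions and ask for how long it has, by accident, been heading for its present state.

For each state $y$, fix a deterministic stationary policy $\pi_y$ that minimizes the expected time to $y$ from all states simultaneously (Bertsekas and Tsitsiklis, 1991). Let $\Pi_{xy}$ be the law of the path of states and actions that $\pi_y$ produces from $x$ until it reaches $y$. Let $p_n(x,y)$ be the probability that this path has length $n$. Then $\sum_n n\,p_n(x,y)\le D$.

Choosing actions independently and uniformly gives an irreducible Markov chain. Let $(X_t,a_t)_{t\in\mathbb Z}$ be its stationary version, called the *walk*, and let $\mu$ be the law of $X_0$. A step $(x,a)$ *obeys* $y$ if $x\ne y$ and $a=\pi_y(x)$. A path is *direct* if all its steps obey its last state. A direct path $\gamma$ of length $n$ from $x$ to $y$ satisfies
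$$\mathbb P\{\text{the walk follows }\gamma\text{ on }[-n,0]\}=\mu(x)A^{-n}\,\Pi_{xy}(\gamma).\tag{1}$$

Let $L$ be the largest $n$ for which the walk is direct on $[-n,0]$. By (1),
$$\sum_{n\ge0}A^n\,\mathbb P\{L\ge n\}=\sum_{n,x,y}\mu(x)p_n(x,y)=S,$$
and therefore
$$W:=\mathbb E[A^L]=\frac{(A-1)S+1}{A}.\tag{2}$$

Put $f(x,y):=\mathbb P\{X_0=x,\ (X_{-1},a_{-1})\text{ does not obey }y\}$. By the Markov property, for $\gamma$ as above,
$$\mathbb P\{L=n,\text{ the walk follows }\gamma\text{ on }[-n,0]\}=f(x,y)A^{-n}\,\Pi_{xy}(\gamma).\tag{3}$$
Let $\hat{\mathbb P}$ have density $A^L/W$ with respect to $\mathbb P$, and call the walk on $[-L,0]$ the *trip*. By (3), under $\hat{\mathbb P}$ the trip has law $\Pi_{xy}$ given its endpoints $x,y$. Hence $Z:=L-k$ satisfies $\hat{\mathbb E}[Z]\le\theta$.

The convex function $h(z):=A^{-z}-1+cz$ vanishes at $0$ and $1$, so it is nonnegative on the integers. We obtain
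$$\frac{A^k}{W}=\hat{\mathbb E}[A^{-Z}]=1-c\theta+\varepsilon,\qquad \varepsilon:=c\big(\theta-\hat{\mathbb E}[Z]\big)+\hat{\mathbb E}[h(Z)]\ge0.\tag{4}$$
Together with (2), this proves Theorem 2.

The bound of Theorem 2 is continuous and increasing in $D$, and solving for $D$ gives $d(S,A)$. Since $1-c\theta\ge A^{-\theta}$, the bound is at most $A^{D+1}$. This gives the remaining inequality of Corollary 3. ∎

## 4. Many Actions (Proof of Theorem 4)

### 4.1 Words as States

In both constructions a state is a word, and actions append symbols to it. Let $\mathcal W$ be a finite set of words that is closed under taking prefixes. A member is *maximal* if it is not a proper suffix of another member. For any word $w$, take its longest suffix in $\mathcal W$, and let $[w]$ be a fixed maximal member that ends with this suffix. Then:

$(*)$ Every suffix of $w$ that lies in $\mathcal W$ is a suffix of $[w]$. If that suffix is maximal, it equals $[w]$.

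So if the symbols of a maximal word $y$ are appended one at a time, and $[\cdot]$ is applied after each, the result is $y$, whatever the initial word was.

### 4.2 The MDP

At a few positions we enlarge the alphabet and offer only a random part of it. A single extra step repairs all resulting errors at once.

Fix a small $\delta>0$ and let $A$ and $k$ be large. Identify actions with *letters*. Call $b:=\lfloor\delta A\rfloor$ of them *special* and the others *ordinary*. In a uniformly random word of length $k$, the pattern "one ordinary letter, then $l+1$ special letters" occurs on average
$$\lambda=(k-l-1)(1-b/A)(b/A)^{l+1}$$
times. Take the largest $l\ge1$ with $\lambda\ge\delta^{-3}$. Then $\lambda\le4\delta^{-4}$. For an integer $g$ to be chosen below, put
$$J:=\lfloor(1+\delta)\lambda\rfloor,\qquad s:=\lceil g(1-\theta)^{1/J}\rceil,\qquad u:=\lfloor(b-g^{J+1})/s\rfloor .$$
Since $J$ is bounded in terms of $\delta$, we can fix $g=g(\delta,\theta)$ so that for all large $A$,
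$$(ug/b)^i\ge(1-\delta)(1-\theta)^{-i/J}\qquad(0\le i\le J).\tag{5}$$

Besides letters, words may contain *pairs* $(i,z)\in\{1,\dots,u\}\times\mathbb Z_g$, where $z$ is the *value* of the pair. A word is *armed* if it ends with an ordinary letter followed by exactly $l$ special letters. Let $\mathcal W$ consist of the empty word and all words with these properties:

- The first symbol is an ordinary letter.
- A symbol following an armed prefix is an ordinary letter or a pair. All other symbols are letters.
- There are at most $J$ pairs.
- The length is at most $k$, and at most $k-1$ if the word is armed.

This set is closed under prefixes. Changing values affects neither membership nor maximality.

The states are the maximal words $w$, where armed words also carry a register $\xi\in\mathbb Z_g$. Action $a$ leads to $[wa]$, unless $w$ is armed and $a$ is special. In that case the $b$ special actions are used as follows:

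- $us$ actions, indexed by $1\le i\le u$ and $0\le t<s$, lead to $[w\,(i,\xi+t)]$.
- $g^{J+1}$ *repair* actions overwrite $\xi$ and all values in $w$ in any prescribed way.
- The remaining actions leave the state unchanged.

Whenever appending a symbol leads to an armed word, $\xi$ is drawn uniformly.

### 4.3 Diameter and Size

To reach a state with word $y$, append the symbols of $y$, accepting a wrong value whenever the right one is not offered. Since $y$ begins with an ordinary letter, from the first step on the state is armed exactly when the written prefix is.

If $y$ is armed, finish with a repair. This takes at most $k$ steps in total. If $y$ is not armed, repair just before its last pair, but only if this pair or an earlier one has not been offered. Each pair is offered independently with probability $s/g$. The expected time is therefore at most $k+1-(s/g)^J\le k+\theta$.

Members of $\mathcal W$ of length $k$ are maximal. To count them, let $J'$ be the number of occurrences of the above pattern in a random word of $k$ letters. Replacing the last letter of each occurrence by a pair shows that there are
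$$A^k\,\mathbb E\big[(ug/b)^{J'};\ J'\le J,\text{ first letter ordinary, word not armed}\big]$$
such members. Occurrences cannot overlap, so $\operatorname{Var}J'\le\lambda$, and $|J'-\lambda|\le\delta\lambda$ with probability at least $1-\delta$. By (5), the number of states is at least
$$(1-3\delta)(1-\delta)(1-\theta)^{-(1-\delta)/(1+\delta)}A^k.$$
Letting $\delta\to0$ gives the lower bound of Theorem 4. The upper bound follows from Theorem 2. ∎

## 5. A Fixed Number of Actions (Proofs of Theorem 5 and Corollary 7)

Now there are too few actions to spare any for repairs. Instead, we randomly exchange rare subwords whose lengths differ by one. We start from the following deterministic tool, proved in Appendix A. A word over $\Sigma=\{0,\dots,A-1\}$ is *synchronizing* if it leads from all states to the same state.

**Lemma 8** *For all $A\ge2$ and $\delta>0$ there are an integer $k_0$ and a deterministic MDP $G$ with action set $\Sigma$ that has diameter at most $k_0$, at least $(1-\delta)A^{k_0+1}/(A-1)$ states, and a synchronizing word.*

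### 5.1 The MDP

Fix $\delta<1/2$ and such a $G$, whose states we call vertices. Extend a synchronizing word to a word $\sigma$ that begins and ends with $1$. For large $l$, the *marker* $\omega:=\sigma0^l$ is synchronizing, and distinct occurrences of it cannot overlap.

Let $\mathcal C$ consist of $n_0$ words of length $r$ and $n_1$ words of length $r+1$. Identify $\mathcal C$ with $\mathbb Z_n$, where $n=n_0+n_1$. Let $u_*$ be a word of length $r+2<l$. Put
$$\varphi:=n_1/n,\qquad H:=|\omega|+r+2,\qquad C:=(n+1)H,\qquad j:=k-k_0,\qquad \beta:=j+\theta .$$
A *block* of a word is the middle part of an occurrence of $\omega u\omega$ with $u\in\mathcal C$. The *cost* $\kappa(w)$ is the length of $w$, with each block counted as $r+\varphi$ letters. Appending a letter never lowers the cost.

We apply Section 4.1 to paths in $G$. A path is a pair $(v,w)$ of a starting vertex and a word, and its prefixes and suffixes are subpaths. Let $\mathcal W$ consist of the paths $(v,w)$ such that

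- (a) $\kappa(w)\le\beta$,
- (b) every prefix of $w$ that ends with $\omega$ has cost at most $\beta-C$,
- (c) $0^l$ does not occur within the first $C$ letters of $w$,
- (d) $\omega u_*\omega$ does not occur in $w$.

This set is finite and closed under prefixes. The states are its maximal members. Those in which some marker is followed by fewer than $H$ letters also carry a register $\xi\in\mathbb Z_n$. Action $a$ works in three stages.

1. Append $a$.
2. If the word now ends with $\omega u\omega$ for some $u\in\mathcal C$, replace $u$ by $u+\xi$. If instead it ends with $\omega u_*\omega$, delete the final $u_*\omega$.
3. Apply $[\cdot]$. If the result ends with $\omega$, draw $\xi$ uniformly. Otherwise, if a register is required, keep its old value, or use $0$ if there was none.

### 5.2 The Diameter

Let the target have path $(v,y)$. Stage 2 does not change the last vertex of the path, because $\omega$ is synchronizing. Hence the last vertex moves as in $G$, and we can bring it to $v$ in at most $k_0$ steps. We then write $y$, keeping the written prefix of $(v,y)$ as a suffix of the current path.

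Suppose the written prefix $y'$ ends with $\omega$, and $y$ continues with $u\omega$ for some $u\in\mathcal C$. We then append $(u-\xi)\omega$. By (b) and (c), all intermediate extensions of $y'$ lie in $\mathcal W$. So by $(*)$ neither $y'$ nor the register is lost, and stage 2 produces $y'u\omega$. The register was drawn at the end of $y'$, so the word $u-\xi$ has expected length $r+\varphi$.

All other letters of $y$ are appended as they are. Stage 2 may then still be triggered by a pattern that begins before $y$. Such a pattern has length at most $C$. By (c), the part of $y$ written so far lies within its final $0^l$. This part and its vertices are unchanged, since the word ends with $\sigma0^l$ both before and after stage 2.

Thus $(v,y)$ is reached in expected time at most $k_0+\kappa(y)\le k+\theta$. If the target also prescribes a register value, we stop at the last marker of $y$ and append $u_*\omega$ repeatedly until this value is drawn. Each attempt takes $H$ steps and, as above, preserves the written prefix. By (b), the total expected time is at most $k_0+(\beta-C)+(n-1)H+H\le k+\theta$.

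### 5.3 The Number of States

A member $(v,w)$ with $\kappa(w)>\beta-1$ is maximal. Indeed, by (c), any new block in a left extension of $w$ lies outside $w$, so every proper left extension costs at least $\kappa(w)+1$. As $|G|A^j\ge(1-\delta)M_k$, it remains to count the words that satisfy (b)–(d) and have cost in $(\beta-1,\beta]$.

Fix a large integer $K$, and then $r$ with $A^r\ge K+2A^3/\delta$. For each large $j$, choose $l$ so that $jA^{-2|\omega|-r}\in[\delta/A^2,\delta]$. To bound a lower limit, it suffices to treat subsequences along which this quantity converges, say to $\rho$. The numbers $n_0,n_1$ will depend only on $A,\theta,\delta,K,\rho$.

In a uniformly random word $w$ of length $j+O(1)$, let $J_0$ and $J_1$ count the blocks of lengths $r$ and $r+1$, and let $J_*$ count the occurrences of $\omega u_*\omega$. As $j\to\infty$, these converge to independent Poisson variables with means
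$$n_0\rho,\qquad n_1\rho/A,\qquad\rho/A^2.$$
This follows by computing factorial moments. Disjoint occurrences are independent. Overlapping occurrences share exactly one marker, and the expected number of chains of $i\ge2$ of them is $O(jA^{-(i+1)|\omega|})\to0$.

Since $CA^{-l}\to0$, with probability tending to one (c) holds and no marker ends within the last $C$ letters. In that case (a) implies (b). Condition (d) has limiting probability at least $e^{-\delta}$. Finally,
$$\kappa(w)=|w|-J_1+\varphi(J_0+J_1)=|w|+J_0-(1-\varphi)(J_0+J_1).\tag{6}$$

*Rare delays.* Take $n_0=K$ and $n_1=\lfloor(1-\delta)\theta/\rho\rfloor$. By (6), a word of length $j+i$ with $J_1=i$ and $\varphi(J_0+J_1)\le\theta$ has cost in $(\beta-1,\beta]$. For the limiting Poisson variables, Chebyshev's inequality shows that $\varphi(J_0+J_1)$ concentrates at $n_1\rho\le(1-\delta)\theta$ as $K\to\infty$, uniformly in $\rho$. We sum over $i$ and apply Fatou's lemma. Letting first $j$ and then $K$ grow, the number of words divided by $A^j$ is in the limit at least
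$$e^{-\delta}\sum_{i\ge0}A^i\,\mathbb P\{\mathrm{Poisson}(n_1\rho/A)=i\}=e^{-\delta}e^{cn_1\rho}\ge e^{-\delta}e^{c(\theta-2\delta)}.$$

*Rare shortcuts.* Take $n_1=K$ and $n_0=\lceil A(1-\theta+\delta)/\rho\rceil$. Now use words of length $j+1-i$ with $J_0=i$ and $1-\theta\le(1-\varphi)(J_0+J_1)<2-\theta$. The middle term concentrates at $n_0\rho/A\in[1-\theta+\delta,\,1-\theta+2\delta]$. The same argument gives
$$e^{-\delta}\sum_{i\ge0}A^{1-i}\,\mathbb P\{\mathrm{Poisson}(n_0\rho)=i\}\ge e^{-\delta}Ae^{-(A-1)(1-\theta+2\delta)}.$$
Letting $\delta\to0$ proves Theorem 5. ∎

### 5.4 Proof of Corollary 7

Choose $k$ with $M_k\le S<M_{k+1}$, and pass to a subsequence with $S/M_k\to\alpha\in[1,\infty]$. Then $d(S,A)=k+(1-1/\alpha)/c+o(1)$.

For $A\to\infty$, apply Theorem 4 with $\theta$ slightly above $1-1/\alpha$. For $A=2$, Theorem 5 gives
$$D^*(S,2)\le k+\min\{2\ln\alpha,\;1+\ln(\alpha/2)\}+o(1).$$
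At the respective endpoints $\alpha=\infty$ and $\alpha=2$, use $k+1$ and a small $\theta$ instead. For $A=2$, the gap to $d(S,2)$ is largest at $\alpha=e/2$, where it equals $4/e-2\ln2$. ∎

## 6. The Obstruction (Proof of Theorem 6)

We first outline the argument. If the slack $\varepsilon$ in (4) is small, almost every stretch of at most $k$ steps of the walk is direct. This forces a trip to pass through fixed intermediate states, so that its duration is nearly a sum of independent variables (Section 6.2). A Bernoulli variable can only be such a sum if exactly one summand is random. That would make the random segments recur with period about $k$, which is incompatible with every state being reachable in about $k$ steps (Section 6.3).

Throughout this section, $A$ is fixed and we consider a sequence of MDPs with $k\to\infty$ and $\varepsilon\to0$. Implied constants may depend on $A$ and on the number $m$ of segments. We write $x=X_{-L}$ and $y=X_0$ for the endpoints of the trip, and use $O_P$ and $o_P$ for bounds in probability under $\mathbb P$.

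### 6.1 Consequences of a Small Slack

We have $h(2)=c^2$ and $h(-1)=Ac^2$. By convexity, integers $z\notin\{0,1\}$ satisfy $|z|\le8h(z)$, and hence $A^{-z}\le17h(z)$. Also $W\le A^{k+1}$, so that $d\mathbb P/d\hat{\mathbb P}\le A^{1-Z}$. Thus (4) gives
$$\hat{\mathbb E}\big[|Z|;\,Z\notin\{0,1\}\big]=O(\varepsilon),\qquad \mathbb P\{L\notin\{k,k+1\}\}=O(\varepsilon).\tag{7}$$
In particular, by stationarity,
$$\mathbb P\{\text{the walk is not direct on }[s,t]\}=O(\varepsilon)\qquad(0\le t-s\le k).\tag{8}$$

The conditional mean $\hat{\mathbb E}[Z\,|\,x,y]$ is at most $\theta$, and by (4) it is within $2\varepsilon$ of $\theta$ on average. Combining this with (7), first under $\hat{\mathbb P}$ and then under $\mathbb P$, yields
$$\mathbb E\big[\,|p_{k}(x,y)-(1-\theta)|+|p_{k+1}(x,y)-\theta|\,\big]=O(\varepsilon).\tag{9}$$

For a time segment $[s,t]$, define its *weights* $q_z:=p_{t-s+z}(X_s,X_t)$ and its *noise* $\nu:=1-q_0$.

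**Lemma 9** *For a deterministic segment of length $1\le n\le k$, any $\delta>0$ and $l\in\{k,k+1\}$:*

*(a) $\mathbb E[1-q_{-1}-q_0-q_1]=O(\varepsilon)$,*

*(b) $\mathbb P\{q_0\le\delta\}\le2A\delta+O(\varepsilon)$,*

*(c) $\mathbb P\{\nu>\delta\}\le\mathbb P\{L\ne l\}+A\,\hat{\mathbb P}\{L\ne l\}/\delta$.*

**Proof** We may take the segment to be $[-n,0]$. On $\{L>l-n\}$, let $U$ be the state $l-n$ steps after the start of the trip. Under $\hat{\mathbb P}$, given $y$ and the trip up to $U$, the remaining duration has law $p_\cdot(U,y)$. So for $F\ge0$,
$$\mathbb E[F(X_{-n},X_0);\,L=l]\le A\,\hat{\mathbb E}[p_n(U,y)F(U,y);\,L>l-n].$$
For the choices $F=\sum_{|i-n|\ge2}p_i$, $F=\mathbb 1_{p_n\le\delta}$ and $F=1-p_n$, the right-hand side is at most $A\hat{\mathbb P}\{|L-l|\ge2\}$, $A\delta$ and $A\hat{\mathbb P}\{L\ne l\}$, respectively. Now (a) and (b) follow from (7) by summing over $l$, and (c) follows from Markov's inequality. ∎

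### 6.2 Splitting a Trip into Segments

Fix $m$ and deterministic times $-k<t_1<\dots<t_{m+1}=0$. On the event $L\in\{k,k+1\}$, put $t_0:=-L$. Let $q^i_z$ and $\nu_i$ be the weights and the noise of segment $[t_i,t_{i+1}]$. Segment $0$ is one of two deterministic segments, so Lemma 9 applies to it by a union bound.

**Lemma 10** *There is a random variable $e\ge0$ with $\mathbb E[e]=O(\varepsilon)$ such that, on the event $L\in\{k,k+1\}$, we have $q^i_{-1}+q^i_0+q^i_1\ge1-e$ for $1\le i\le m$, and for all integers $z$,*
$$p_{L+z}(x,y)\;\ge\;(q^0_0-e)_+\sum_{\substack{z_1+\dots+z_m=z\\ |z_i|\le1}}\ \prod_{i=1}^m(q^i_{z_i}-e)_+ .\tag{10}$$

**Proof** Put $e=1$ unless $L\in\{k,k+1\}$ and the walk is direct on every segment. By (7) and (8), this contributes $O(\varepsilon)$ to $\mathbb E[e]$.

Otherwise, draw a path $\gamma$ from $\Pi_{X_{t_i}X_{t_{i+1}}}$. Call its length *admissible* if it differs from $t_{i+1}-t_i$ by at most one (for $i\ge1$) or not at all (for $i=0$). Let $e_i$ be the probability that $\gamma$ has admissible length and contains a step that does not obey $y$. On the exceptional event above, put $e_i=0$.

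Let $i\ge1$ and $n=t_{i+1}-t_i$, and let $Q$ be the transition matrix of the walk. By (1),
$$\mathbb E[e_i]\le\sum_{u,v,y'}\mu(u)A^{-n}p_n(u,v)\,Q^{|t_{i+1}|}(v,y')\sum_\gamma\Pi_{uv}(\gamma),$$
where $\gamma$ ranges over the paths of admissible length with a step that does not obey $y'$. Use $p_n\le1$ and $A^{-n}\le A\cdot A^{-|\gamma|}$, and apply (1) to $\gamma$. Each of the three admissible lengths then contributes at most $A$ times the probability that the walk is not direct on an interval of length $|\gamma|+|t_{i+1}|\le k$. By (8), $\mathbb E[e_i]=O(\varepsilon)$.

For $i=0$, the first step of $\gamma$ is $(x,\pi_{X_{t_1}}(x))$. Since segment $0$ is direct, this is also the first step of the trip, so it obeys $y$. Any offending step is therefore a later one. The same calculation, done for each of the two values of $L$, now involves an interval of length $L-1\le k$. Hence $\mathbb E[e_0]=O(\varepsilon)$.

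Off the exceptional event, set $e:=\sum_{i\ge0}e_i+\sum_{i\ge1}(1-q^i_{-1}-q^i_0-q^i_1)$. Then $\mathbb E[e]=O(\varepsilon)$ by Lemma 9(a).

If all steps of the paths $\gamma_0,\dots,\gamma_m$ obey $y$, their concatenation is a direct path from $x$ to $y$. Its $\Pi_{xy}$-probability is the product of their probabilities. Different tuples give different concatenations, because each $\gamma_i$ stops at its first visit to its endpoint. Summing over tuples proves (10). ∎

### 6.3 Excluding Periodicity

**Lemma 11** *Fix $m\ge2$ and let $j=\lfloor(k-1)/m\rfloor$. Let $Y_i=F(X_{ij},X_{(i+1)j})\in[0,1]$, where $F$ may depend on the MDP. If $Y_1+\dots+Y_m\to1$ in probability, then*
$$\mathbb E[Y_1]=1/m+o(1)\qquad\text{and}\qquad\mathbb E[Y_1^2]\le 3A/m^2+o(1).$$

**Proof** The first claim follows from stationarity. Subtracting shifted sums gives $Y_i-Y_{i+m}\to0$ in probability, so that $\mathbb E[Y_1^2]=\mathbb E[Y_{-2m}Y_0]+o(1)$.

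For every state $v$, equation (3) and Jensen's inequality give
$$\mu(v)\ge A^{-D}\sum_uf(u,v)\ge cA^{-D}\ge \tfrac12A^{-k-1}.$$
For large $k$, the variable $Y_{-2m}$ depends only on states before time $-k-1$. So for $l\in\{k,k+1\}$, the Markov property yields
$$\mathbb E[Y_{-2m}Y_0;\,L=l]\le\sum_{u,v}\mathbb E[Y_{-2m};X_{-l}=u]\,A^{-l}p_l(u,v)\,\mathbb E[Y_0|X_0=v]\le2A^{k+1-l}\,\mathbb E[Y_0]^2 .$$
Sum over $l$, and use (7) and $2A+2\le3A$. ∎

We call the choice $t_i=-(m+1-i)j$, with $j$ as in Lemma 11, the *even splitting*. Its segment $0$ has length at most $m+1$.

### 6.4 Completing the Proof of Theorem 6

*Part (i).* If the claim fails for some $\theta$, then by (2) and (4) there is a sequence of MDPs with this $\theta$, with $k\to\infty$ and $\varepsilon\to0$. Put $\tau:=\min\{\theta,1-\theta\}$.

We first show that for any splitting and fixed $\delta>0$, with probability tending to one, at most one of $\nu_1,\dots,\nu_m$ exceeds $\delta$. Suppose that $\nu_i,\nu_{i'}>\delta$. Then there are signs $s,s'$ with $q^i_s,q^{i'}_{s'}\ge(\delta-e)/2$. By Lemma 9(b), all weights $q^0_0,\dots,q^m_0$ are bounded away from zero, except on an event of arbitrarily small probability. So by (10), $p_{L+z}(x,y)$ is bounded away from zero for $z\in\{0,s,s',s+s'\}$. This set has three elements, whereas (9) allows only two.

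Applied to $m$ consecutive segments of one fixed length, this gives $\mathbb P\{\nu>\delta\}\le1/m+o(1)$ for every $m$. Hence segments of bounded length have noise $o_P(1)$.

Now take the even splitting, so that $\nu_0=o_P(1)$. By (9), and by (10) with $z=0$, we have $\nu_1+\dots+\nu_m\ge\tau-o_P(1)$. So with probability tending to one, exactly one of these noises exceeds $\tau/(2m)$. Lemma 11, applied to the corresponding indicators, gives $1/m\le3A/m^2$. For $m>3A$ this is a contradiction.

*Parts (ii) and (iii).* The lower bounds are given by Theorem 5. For the upper bounds, put
$$(\tau,l,s):=(\theta,\,k,\,1)\ \text{ in (ii)},\qquad(\tau,l,s):=(1-\theta,\,k+1,\,-1)\ \text{ in (iii)}.$$
We claim that along any sequence with $k\to\infty$, $\tau\to0$ and $\varepsilon=O(\tau^2)$,
$$\hat{\mathbb P}\{L=l+2s\}\ge\big(\tfrac12-o(1)\big)\tau^2.\tag{11}$$

By (4) and (7), the event $L\neq l$ has probability $O(\tau)$ under both measures. As the density is constant on $\{L=l\}$, the total variation distance between $\mathbb P$ and $\hat{\mathbb P}$ tends to zero. By Lemma 9(c), every $\nu_i$ is $O_P(\tau)$. Also $e=o_P(\tau)$. Comparing (10) for $z=s,-s,0$ with (9) therefore gives, for any splitting,
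$$\sum_{i\ge1}q^i_s\le\tau+o_P(\tau),\qquad\sum_{i\ge1}q^i_{-s}=o_P(\tau),\qquad\sum_{i\ge0}\nu_i\ge\tau-o_P(\tau).\tag{12}$$
In particular, $\nu_i=q^i_s+o_P(\tau)$ for $i\ge1$.

For segments of one fixed length, (12) and stationarity give $\mathbb E[\min\{1,\nu/\tau\}]\le1/m+o(1)$ for every $m$. Thus $\nu_0=o_P(\tau)$ in the even splitting. By (12), the variables $Y_i:=\min\{1,\nu_i/\tau\}$ of this splitting, shifted in time, satisfy the hypothesis of Lemma 11. It follows that
$$\mathbb E\sum_{1\le i<i'\le m}Y_iY_{i'}\ge\tfrac12\big(1-3A/m\big)-o(1).$$
On the other hand, (10) with $z=2s$ gives
$$p_{l+2s}(x,y)\ge\tau^2\Big(\sum_{i<i'}Y_iY_{i'}-o_P(1)\Big).$$
The sum is bounded and the left-hand side is nonnegative, so we may take expectations under $\hat{\mathbb P}$. Since $m$ is arbitrary, this proves (11).

By (4) and (11),
$$\frac{A^k}{W}\ge1-c\theta+\big(\tfrac12-o(1)\big)c^2\theta^2\quad\text{in (ii)},$$
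$$\frac{A^{k+1}}{W}\ge1+(A-1)\tau+\big(\tfrac12-o(1)\big)(A-1)^2\tau^2\quad\text{in (iii)}.$$
The right-hand sides equal $e^{-c\theta}$ and $e^{(A-1)\tau}$ up to $o(\tau^2)$, and $W/A^k=S/M_k+O(A^{-k})$ by (2).

Suppose an upper bound in (ii) or (iii) failed by a fixed multiple of $\tau^2$ along some sequence $\tau\to0$. We could then choose violating MDPs with $A^{-k}=o(\tau^2)$. They would have $\varepsilon=O(\tau^2)$ and would contradict these inequalities. ∎

## 7. Open Problems

We have not determined $\alpha_A^\pm(\theta)$ exactly for any $0<\theta<1$, nor shown that the two limits agree. We conjecture that for each $A$ the bound of Theorem 5 is exact when $\theta$ is sufficiently close to $0$ or $1$. By Theorem 4, it cannot be exact for all $\theta$ when $A$ is large. For $A=2$ it might be, and there it is within a factor $2/(e\ln2)<1.062$ of the upper bound.

Another question concerns fixed $k$ and $A\to\infty$. The remark after Theorem 4 shows an integrality obstruction for $k=1$. We do not know what form it takes for larger $k$.

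## Appendix A. The Underlying Digraphs (Proof of Lemma 8)

A state of $G$ will consist of the most recent letters and a short label of the earlier ones. Labels are designed so that words of different lengths lead to different labels. Fix a small $\delta>0$ and a large $r\ge2$, and put
$$B:=\frac{A^r-1}{A-1},\qquad j_0:=B+r-1 .$$
Let $H\ge j_0$ be a further large integer. Notation in this appendix is local.

### A.1 Nested Partitions

We use a standard greedy coloring. *If a family of downward paths covers every node of a rooted forest exactly $K$ times, then it splits into $K$ families that each cover every node once.* To see this, process the nodes from the top. The paths that enter a node from its parent already have distinct colors, and the paths that start at the node receive the unused colors.

Give each word of length $r$ an *offset*: offset $0$ to $A$ of the words, and each of the offsets $1,\dots,B-1$ to $A-1$ of them. A *codeword* is a word of length $H+i$ whose last $r$ letters have offset $i$.

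For $j_0\le j\le H$, let $\mathcal F_j$ be the forest of all words with lengths from $H-j$ to $H-j+B-1$, ordered by extension. The *$j$-path* of a codeword consists of its prefixes in $\mathcal F_j$ that are at most $j$ letters shorter than the codeword. A word of length $H-j_0+t$ in $\mathcal F_{j_0}$ lies on exactly
$$A^{j_0-t-r}\Big(A+(A-1)\sum_{i=1}^tA^i\Big)=A^{j_0+1-r}$$
of the $j_0$-paths. Moreover, if the $j$-paths of a set of codewords cover $\mathcal F_j$ once, then their $(j+1)$-paths cover $\mathcal F_{j+1}$ exactly $A$ times, once for each one-letter extension.

Repeated coloring thus gives partitions $\mathcal P_{j_0},\dots,\mathcal P_H$ of the codewords, each refining the previous one. The partition $\mathcal P_j$ has $A^{j+1-r}$ classes. Every word of $\mathcal F_j$ can be extended by at most $j$ letters to a codeword in any prescribed class of $\mathcal P_j$.

### A.2 Labels

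The *clock* is an automaton on $\{0,\dots,B-1\}$, a variant of that of Černý (1964). Every letter moves $q<B-1$ to $q+1$. From $B-1$, letter $0$ leads to $0$ and all other letters lead to $1$.

Any $B$ consecutive clock states include all of $1,\dots,B-1$, and any clock state can be reached within $B-1$ steps. Letter $0$ rotates the states, while $1^{B-1}$ moves $0$ to $B-1$ and fixes the rest. These two maps generate a constant map. So we can fix $s$ such that at least a fraction $1-\delta$ of all words of length $s$ synchronize the clock.

A *history* is a left-infinite word with compatible clock states. Exactly one codeword ends at each of its positions. The *$j$-label* of that position consists of the class of this codeword in $\mathcal P_j$ and the number $\max\{q,1\}$, where $q$ is the clock state at the start of the codeword. There are $(B-1)A^{j+1-r}$ such labels.

*Every history can be extended by at most $j$ letters so that it ends with any prescribed $j$-label.* Indeed, one of its $B$ suffixes in $\mathcal F_j$ starts at the required clock state, and this suffix extends to a codeword of the required class.

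### A.3 Marks

The following is a form of Rokhlin's lemma. Put $\Lambda:=H+B+s+2$. There are an integer $R$ and a set $\mathcal M\subseteq\Sigma^R$ of density at least $(1-\delta)/\Lambda$ such that occurrences of words of $\mathcal M$ always start at least $\Lambda$ apart.

To construct it, choose $l$ with $\Lambda A^{-l}\le\delta/2$, and let $\tau$ be the number of letters before the first occurrence of $0^l$. Define $\mathcal M$ by the condition $\tau\in\{\Lambda,2\Lambda,\dots,Q\Lambda\}$, with $R=Q\Lambda+l$. Shifting a word of $\mathcal M$ by $0<t<\Lambda$ lowers $\tau$ by $t$, which proves the separation. For a random infinite word, $\mathbb P\{\tau=t\}$ is nonincreasing in $t$. So the density is at least $\mathbb P\{\Lambda\le\tau<(Q+1)\Lambda\}/\Lambda$, which suffices for large $Q$.

### A.4 The States

Put $k':=k_0-j_0-s$ and $I:=[k'-H-B,\;k_0-j_0]$, where $k_0$ is so large that $\min I\ge s+R$. For a history, let $w_n$ be its last $n$ letters, and let $q_n$ be the clock state just before them. Call $n$ *marked* if letters $s+1,\dots,s+R$ of $w_n$ form a word of $\mathcal M$. At most one element of $I\cup\{\max I+1\}$ is marked. The *state* of the history is defined as follows.

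1. If $n\in I$ is marked and the first $s$ letters of $w_n$ synchronize the clock, the state is $w_n$ together with the $\min\{H,k_0-n\}$-label of the position just before $w_n$.
2. If $n\in I$ is marked and these letters do not synchronize the clock, the state is $(q_n,w_n)$.
3. If no $n\in I$ is marked, the state is $(q_{k'},w_{k'})$.

*A state and a letter determine the next state.* While a mark moves through $I$, its label is only coarsened. When it leaves $I$, the next state is of type 3, and the required clock state is known after the first $s$ letters of the stored word. A mark can enter $I$ only from a state of type 3, which contains the relevant codeword and determines the clock state at its start.

This defines $G$. A word that synchronizes the clock, followed by $k_0+H+B$ further letters, synchronizes $G$.

*Every state is reached within $k_0$ steps.* For type 1, produce the label with at most $k_0-n$ letters and append $w_n$. For types 2 and 3, set the clock with at most $B-1\le j_0$ letters and append the stored word. The resulting type is correct, because the stored word determines the marks in $I$.

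Finally, for each $j_0\le j\le H$, the number of states of type 1 with $n=k_0-j$ is at least
$$(B-1)A^{j+1-r}\cdot(1-\delta)^2A^{k_0-j}/\Lambda.$$
Summing over $j$ gives at least
$$(1-\delta)^2\;\frac{H-j_0+1}{H+B+s+2}\;\big(1-A^{1-r}\big)\,\frac{A^{k_0+1}}{A-1}$$
states. Taking $\delta$ small, $r$ large and then $H$ large proves the lemma. ∎
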